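# A Short Proof that Multi-Graph Alignment Distances are $n$-Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several graphs can be compared at once by aligning them consistently and adding up the mismatch over all pairs. Safavi and Bento (2019) proved that the resulting $\mathcal G$-align distance, and its semidefinite relaxation, are pseudo $n$-metrics. Their proof of the generalized triangle inequality combines $n$ optimal alignments and ends in a long case analysis. In this paper, we prove both theorems in a few lines, under the same hypotheses, by modifying one alignment at one graph. In a separate argument, we use the same step to find the best constant in the inequality that is valid for all scores.

## 1. Introduction

A permutation matrix $P$ aligns two graphs well if their adjacency matrices $A$ and $B$ have a small score $s(A,B,P)=\|AP-PB\|$. For $n$ graphs, one chooses an alignment $P_{i,j}$ for each pair, requires that $P_{i,k}P_{k,j}=P_{i,j}$, and minimizes the total score. The optimal value is the $\mathcal G$-align distance $d_{\mathcal G}$.

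The main theorem of Safavi and Bento (2019) says that $d_{\mathcal G}$ is a pseudo $n$-metric. Its only nontrivial part is the inequality

$$d_{\mathcal G}(A_1,\dots,A_n)\le\sum_{\ell=1}^n d_{\mathcal G}(A_1,\dots,A_{\ell-1},B,A_{\ell+1},\dots,A_n).$$

The $n$ problems on the right have unrelated solutions, and merging them into one consistent alignment is what makes the original proof long. We avoid the merging.

**Four graphs:** Start from an optimal alignment of $A_1,A_2,A_3,B$, and put $A_4$ in the place of $B$, using the best alignment between these two graphs. Only three scores change, and each grows by at most the distance from $B$ to $A_4$. There are exactly three other terms on the right-hand side. Each involves both $B$ and $A_4$, so each pays for one of the increases.

In this paper, we show that this argument (a) proves the theorem for every $n$ and every admissible score (Section 4), and (b) also proves it for the relaxations (Section 5). Sections 6 and 7 give consequences, and neither proof depends on them.

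## 2. Related work

Our Theorems 1 and 2 are Theorems 2 and 5 of Safavi and Bento (2019), and we know of no proof of them other than the original one. That proof takes one matrix from each of the $n$ optimal solutions, in cyclic order, and routes every pair of graphs through $B$. It then splits the pairs into three classes, expands each class differently, and checks that no score is used twice. The check includes thirteen separate comparisons of indices. Mi et al. (2020) prove an analogous theorem for pairwise multi-marginal optimal transport, also by matching terms between the two sides.

The notion of an $n$-metric is due to Kiss et al. (2018). The proof of their Proposition 3.2 is the closest precedent for ours: it keeps the Fermat point of one tuple, and pays for the missing element with a second tuple. Our inequality (8) has the form of the *rectangle inequality*. Mustafa and Sims (2006) take this as an axiom for $n=3$, and derive a generalized triangle inequality from their axioms. Khan (2018) uses the axiom for general $n$, and Assaf (2016) verifies it for sums of pairwise distances. These works do not involve alignments. Our contribution is to observe that such a one-element replacement respects both alignment consistency and its relaxation, and that it suffices for the theorems.

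## 3. Notation and preliminaries

Fix $n\ge2$, and let $[n]=\{1,\dots,n\}$. Graphs are represented by matrices in a set $\Omega\subseteq\mathbb R^{m\times m}$, and alignments by matrices in a set $\mathcal P\subseteq\mathbb R^{m\times m}$. We write $A_{1:n}=(A_1,\dots,A_n)$. Given a further graph $B\in\Omega$, we let $A^\ell$ be the tuple $A_{1:n}$ with $B$ in position $\ell$. The definitions in Sections 3–5 are those of Safavi and Bento (2019).

**Definition 1.** A map $d:\Omega^n\to\mathbb R$ is a *pseudo $n$-metric* if it is non-negative, is invariant under permutations of its arguments, vanishes on constant tuples, and satisfies the generalized triangle inequality (GTI)

$$d(A_{1:n})\le\sum_{\ell=1}^n d(A^\ell)\qquad\text{for all }A_1,\dots,A_n,B\in\Omega.\tag{1}$$

It is an *$n$-metric* if, in addition, it vanishes only on constant tuples.

**Definition 2.** Let $\mathcal P$ be closed under inversion. A map $s:\Omega^2\times\mathcal P\to\mathbb R$ is a *$P$-score* if, for all $A,B,C\in\Omega$ and $P,Q\in\mathcal P$,

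$$s(A,B,P)\ge0,\qquad s(A,A,I)=0,\tag{2}$$

$$s(A,B,P)=s(B,A,P^{-1}),\tag{3}$$

$$s(A,C,PQ)\le s(A,B,P)+s(B,C,Q).\tag{4}$$

As in the original, (2) and (4) presuppose that $I\in\mathcal P$ and that $\mathcal P$ is closed under products. We denote the best score between two graphs by

$$\delta(A,B)=\inf_{Q\in\mathcal P}s(A,B,Q).$$

We use infima throughout, so we do not need optimal alignments to exist.

## 4. $n$-metrics from consistent alignments

**Definition 3.** Let $S$ be the set of families $P=\{P_{i,j}\}_{i,j\in[n]}$ of matrices in $\mathcal P$ such that $P_{i,i}=I$ and $P_{i,k}P_{k,j}=P_{i,j}$ for all $i,j,k$. The *$\mathcal G$-align distance* is

$$d_{\mathcal G}(A_{1:n})=\inf_{P\in S}c(A_{1:n},P),\qquad c(A_{1:n},P)=\frac12\sum_{i,j\in[n]}s(A_i,A_j,P_{i,j}).\tag{5}$$

For $P\in S$ we have $P_{j,i}=P_{i,j}^{-1}$, so (2) and (3) give

$$c(A_{1:n},P)=\sum_{i<j}s(A_i,A_j,P_{i,j}).\tag{6}$$

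**Theorem 1.** *For every $P$-score, $d_{\mathcal G}$ is a pseudo $n$-metric.*

*Proof.* Write $d=d_{\mathcal G}$. By (2), $d\ge0$, and the family with all $P_{i,j}=I$ gives $d(A,\dots,A)=0$. Relabeling the indices preserves $S$ and the sum in (5), so $d$ is symmetric.

For the GTI, take any $P\in S$ and $Q\in\mathcal P$. Let $T_1=\dots=T_{n-1}=I$ and $T_n=Q$, and set

$$P'_{i,j}=T_i^{-1}P_{i,j}T_j.$$

Then $P'\in S$, because $P'_{i,i}=I$ and $T_k$ cancels in $P'_{i,k}P'_{k,j}$. For $i,j<n$ we have $P'_{i,j}=P_{i,j}$ and $P'_{i,n}=P_{i,n}Q$. By (4),

$$s(A_i,A_n,P'_{i,n})\le s(A_i,B,P_{i,n})+s(B,A_n,Q)\qquad(i<n).\tag{7}$$

Hence, by (6), $c(A_{1:n},P')\le c(A^n,P)+(n-1)\,s(B,A_n,Q)$. Taking infima over $P$ and $Q$ gives

$$d(A_{1:n})\le d(A^n)+(n-1)\,\delta(B,A_n).\tag{8}$$

For each of the $n-1$ indices $\ell<n$, every cost $c(A^\ell,P)$ contains the term $s(B,A_n,P_{\ell,n})$, and its other terms are non-negative. Thus $\delta(B,A_n)\le d(A^\ell)$, and (8) implies (1). $\square$

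## 5. Passing to the relaxations

**Definition 4.** Let $\mathcal P$ contain $I$ and be closed under products and transposition, and suppose that its elements have operator norm at most $1$. A map $s:\Omega^2\times\mathcal P\to\mathbb R$ is a *modified $P$-score* if it satisfies (2), (4), and $s(A,B,P)=s(B,A,P^\top)$.

**Definition 5.** For a family $P=\{P_{i,j}\}$, let $\mathbf P$ be the $mn\times mn$ matrix with blocks $P_{i,j}$. Let $S_+$ be the set of families in $\mathcal P$ such that $P_{i,i}=I$ for all $i$ and $\mathbf P\succeq0$, that is, $\mathbf P$ is symmetric and positive semidefinite. The *symmetric continuous $\mathcal G$-align distance* is

$$d_{sc\mathcal G}(A_{1:n})=\inf_{P\in S_+}c(A_{1:n},P).$$

The original definition also makes topological assumptions on $\mathcal P$ and $s$, which we do not need.

**Theorem 2.** *For every modified $P$-score, $d_{sc\mathcal G}$ is a pseudo $n$-metric.*

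*Proof.* The set $S_+$ is invariant under relabeling. It contains the family with all $P_{i,j}=I$, whose block matrix is $[I\cdots I]^\top[I\cdots I]$. This gives the first three properties as before. Since $P_{j,i}=P_{i,j}^\top$, equation (6) still holds.

For $P\in S_+$ and $Q\in\mathcal P$, let $\mathbf T=\operatorname{diag}(I,\dots,I,Q)$ and

$$\mathbf P'=\mathbf T^\top\mathbf P\,\mathbf T+\operatorname{diag}(0,\dots,0,I-Q^\top Q).$$

Both summands are positive semidefinite, the second because $Q$ has norm at most $1$. The blocks of $\mathbf P'$ lie in $\mathcal P$, and its diagonal blocks equal $I$. Hence $P'\in S_+$. Again $P'_{i,j}=P_{i,j}$ and $P'_{i,n}=P_{i,n}Q$ for $i,j<n$, so the proof of Theorem 1 applies unchanged from (7) onward. $\square$

**Remark 1.** Safavi and Bento also raise the diagonal blocks to $I$ in their proof. Their count then uses triangle inequalities among the scores of a single family $P$. These were derived from $P_{i,k}P_{k,j}=P_{i,j}$, which the relaxation does not impose. The proof above does not use them.

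**Remark 2.** Their other relaxation, $d_{c\mathcal G}$, replaces $\mathbf P\succeq0$ by the condition that $\mathbf P$ has nuclear norm at most $mn$. The two conditions are equivalent. Indeed, if $\mathbf P=\sum_r\sigma_ru_rv_r^\top$ is a singular value decomposition with all $\sigma_r>0$, then

$$mn=\operatorname{tr}\mathbf P=\sum_r\sigma_r\,v_r^\top u_r\le\sum_r\sigma_r .$$

Equality holds exactly when $u_r=v_r$ for all $r$, that is, when $\mathbf P\succeq0$. Therefore $d_{c\mathcal G}=d_{sc\mathcal G}$, and Theorem 2 covers both.

## 6. From pseudo $n$-metrics to $n$-metrics

From now on, $d$ is the distance of either Theorem 1 or Theorem 2. The score axioms make $\delta$ a pseudometric, so $\delta(A,B)=0$ defines an equivalence relation $\sim$ on $\Omega$. For $d_{\mathcal G}$, the next result is Theorem 4 of Safavi and Bento (2019).

**Corollary 1.** *The map $d$ induces an $n$-metric on $\Omega/{\sim}$.*

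*Proof.* By (8) and symmetry, replacing an argument by an equivalent one does not change $d$. So $d$ induces a pseudo $n$-metric on the quotient. By (6), $\delta(A_i,A_j)\le d(A_{1:n})$ for all $i<j$, so $d$ vanishes only if all of its arguments are equivalent. $\square$

## 7. The best constant

Safavi and Bento (2019) ask whether the right-hand side of (1) can be multiplied by a constant smaller than $1$, and what the best constant is. Averaging (8) gives the answer over the class of all scores. The proof is in Appendix A.

**Theorem 3.** *For $n\ge3$,*

$$d(A_{1:n})\le C_n\sum_{\ell=1}^n d(A^\ell),\qquad C_n=\frac{n^2+n-4}{n(n^2-n-1)}.$$

*For each such $n$, there is a map $s$, with $\mathcal P$ a group of permutation matrices, that is both a $P$-score and a modified $P$-score, and for which both distances attain equality with $d(A_{1:n})>0$.*

For example, $C_3=8/15$ and $C_4=4/11$. For a plain sum of pairwise distances, the best constant is $1/(n-1)$ (Kiss et al., 2018, Example 2.4), which is slightly smaller than $C_n$.

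## 8. Future work

The score that attains $C_n$ is built for that purpose, on a finite set $\mathcal P$. We have not determined the best constant for the particular score $\|AP-PB\|$, or for convex $\mathcal P$. Unless $d$ is identically zero, it lies between $1/(n-1)$ and $C_n$; the lower bound comes from taking $A_2=\dots=A_n=B$ (Kiss and Marichal, 2019, Proposition 2.3).

## Appendix A. Proof of Theorem 3

### A.1 The inequality

Let $D=d(A_{1:n})$. For each $\ell$, choose any feasible family $P^\ell$, and write $c(A^\ell,P^\ell)=E_\ell+F_\ell$, where $F_\ell$ collects the $n-1$ terms of (6) that involve position $\ell$. Put $E=\sum_\ell E_\ell$ and $F=\sum_\ell F_\ell$. Bounding each score below by $\delta$ gives

$$F\ge(n-1)\sum_\ell\delta(B,A_\ell),\qquad E\ge(n-2)\sum_{k<\ell}\delta(A_k,A_\ell).\tag{9}$$

By symmetry, (8) holds at every position, so $D\le E_\ell+F_\ell+(n-1)\delta(B,A_\ell)$. Summing over $\ell$ and using (9), we get

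$$nD\le E+2F.\tag{10}$$

Next, fix $k\ne\ell$, and let $f:[n]\to[n]$ send $\ell$ to $k$ and fix all other indices. The family $\{P^\ell_{f(i),f(j)}\}$ is feasible, since repeating an index preserves both consistency and positive semidefiniteness. Its cost on $(A_{f(1)},\dots,A_{f(n)})$ is $E_\ell+\sum_{i\ne\ell}s(A_i,A_k,P^\ell_{i,k})$. Applying (8) at position $\ell$, with $A_k$ in the role of $B$, gives

$$D\le E_\ell+\sum_{i\ne\ell}s(A_i,A_k,P^\ell_{i,k})+(n-1)\,\delta(A_k,A_\ell).$$

Over all $k\ne\ell$, the middle sums add up to $2E_\ell$. We average over $k\neq\ell$, sum over $\ell$, and use (9) to obtain

$$nD\le\Big(1+\frac2{n-1}+\frac2{n-2}\Big)E=\frac{n^2+n-4}{(n-1)(n-2)}\,E.\tag{11}$$

By (10) and (11),

$$2(E+F)=(E+2F)+E\ge nD\Big(1+\frac{(n-1)(n-2)}{n^2+n-4}\Big)=\frac{2D}{C_n}.$$

Taking infima over the families $P^\ell$ proves the inequality.

### A.2 A case of equality

Let $M=(n-1)(n^2+n-4)$. Let $K$ be the bipartite graph with *index* vertices $0,\dots,n$ and *hubs* $h_1,\dots,h_n$, in which $h_\ell$ is joined to every index except $\ell$. Edges at $0$ have length $n-2$, and all other edges have length $n-1$.

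We use the classical fact that free groups are residually finite: any finite set of non-identity elements is avoided by some normal subgroup of finite index (see Lyndon and Schupp, 1977). The group $\pi_1(K)$ is free. Only finitely many nonempty cyclically reduced closed walks in $K$ have length less than $M$, and each represents a nontrivial conjugacy class. Hence $K$ has a finite connected regular cover $X$ with no cycle of length less than $M$.

Let $\rho$ be the path metric of $X$, and let $\mathcal P$ be the deck group, represented faithfully by permutation matrices. It acts by isometries, and transitively on each fiber. Choose a vertex $x_i$ over each index $i$. Let $\Omega$ consist of distinct matrices $A_0=B,A_1,\dots,A_n$, and define

$$s(A_i,A_j,g)=\rho(x_i,gx_j).$$

Properties (2)–(4) follow from the metric axioms and the invariance of $\rho$. Since $g^{-1}=g^\top$, this is also a modified $P$-score.

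The families in $S$ are exactly those of the form $P_{i,j}=g_i^\top g_j$ with $g_i\in\mathcal P$ (take $g_j=P_{1,j}$). In particular, $S\subseteq S_+$. Conversely, if $P\in S_+$, write $P_{i,j}=V_i^\top V_j$. The matrix $W=V_j-V_kP_{k,j}$ satisfies $W^\top W=I-P_{k,j}^\top P_{k,j}=0$, so $P_{i,j}-P_{i,k}P_{k,j}=V_i^\top W=0$. Thus $S_+=S$, as observed by Huang and Guibas (2013).

Since $s(A_i,A_j,g_i^\top g_j)=\rho(g_ix_i,g_jx_j)$, both distances equal the least sum of pairwise $\rho$-distances among $n$ vertices, one from each of the relevant fibers. Choosing the neighbors of a lift of $h_\ell$ gives

$$d(A^\ell)\le(n-1)\big((n-1)^2+n-2\big)=(n-1)(n^2-n-1).\tag{12}$$

We claim that $d(A_{1:n})\ge M$. Suppose instead that $y_1,\dots,y_n$, lying over $1,\dots,n$, have pairwise distances with sum less than $M$. Choose a shortest path for each pair. The union $Y$ of these paths is connected and has length less than $M$, so it is a tree, and its leaves are among the $y_i$. The first and last edges of the paths contribute $2(n-1)\binom n2$ to the sum.

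No hub of $X$ is adjacent to all of the $y_i$. So $Y$ is not a star centered at a hub, and some index vertex $v$ has degree at least $2$ in $Y$. Every component of $Y-v$ contains some $y_i$.

- If $v$ lies over $0$, it is interior to at least $n-1$ of the paths. Each of these has two further edges, of length $n-2$, at $v$.
- Otherwise, $v$ is interior to at least $n-2$ of the paths. Each of these has two further edges, of length $n-1$, at $v$.

In both cases, the sum is at least $2(n-1)\binom n2+2(n-1)(n-2)=M$, a contradiction.

Together with (12), the claim gives $d(A_{1:n})\ge M\ge C_n\sum_\ell d(A^\ell)$. By Section A.1, equality holds. $\square$
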